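\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ee}{\epsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{qu}[thm]{Question}
\newtheorem{claim}[thm]{Claim}

\title{Good hopping cyclic codes and optical orthogonal codes that are adaptively testable with $\mathrm{poly}(\log\log n)$ queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopping cyclic codes (HCCs) are cyclic codes, in general non-linear, in which every codeword has $n$ different shifts, where $n$ is the length. Optical orthogonal codes (OOCs) are the binary HCCs of constant weight. Finding the shift of a received codeword requires reading $\Omega(\log n)$ symbols. We ask how many symbols must be read merely to tell codewords from words that are far from the code.

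For the best asymptotically good codes, the answer is $(\log\log n)^{\Theta(1)}$. For every fixed alphabet, every fixed rate below one and every sufficiently large length, we construct HCCs of linear minimum distance with an adaptive tester that reads $(\log\log n)^{O(1)}$ symbols. The tester accepts all codewords, and with probability at least $2/3$ it rejects any word at distance at least $n/\ln\ln n$ from the code. The same holds for OOCs of fixed relative weight $p$, at every fixed rate below the binary entropy of $p$. Conversely, every asymptotically good cyclic code needs $\Omega(\log\log n)$ queries. The main new tool is a short certificate which shows that the disagreements between two local decodings of a word are not concentrated in any one direction of an abelian Cayley graph.
\end{abstract}

\section{Introduction}

Given a code and a received word, deciding from a few symbols whether the word is worth decoding is a basic problem in coding theory. A tester normally knows where the word begins. In the asynchronous applications of cyclic codes it does not, and it is too expensive to find out if the tester reads $o(\log n)$ symbols. In this paper we show that some asymptotically good cyclic codes can be tested far below this threshold.

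We first fix notation. Write $[q]=\{0,\ldots,q-1\}$ and index the coordinates of $\vx\in[q]^n$ by $\ZZ_n$. Let $d(\cdot,\cdot)$ and $wt(\cdot)$ denote Hamming distance and weight. An $(n,M,d)_q$-code is a set of $M$ words of $[q]^n$ at pairwise distance at least $d$. A family of codes is {\it good} if $M\ge q^{Rn}$ and $d\ge\delta n$ for constants $R,\delta>0$. The shift $\pi_t$ is given by $\pi_t(\vx)_i=x_{i+t}$, and a code is {\it cyclic} if it is closed under all shifts.

A word $\vx$ is {\it $\ee$-far} from a code $C$ if $d(\vx,C)\ge\ee n$. An {\it $\ee$-tester} for $C$ is a randomized algorithm that queries symbols of $\vx$, possibly adaptively. It must accept each codeword, and reject each $\ee$-far word, with probability at least $2/3$. It is {\it one-sided} if it always accepts codewords.

\subsection{Known results}

\paragraph{Generic codes}
The systematic study of locally testable codes began with Goldreich and Sudan \cite{GS}. Good codes that are testable with $O(1)$ queries were found by Dinur, Evra, Livne, Lubotzky, and Mozes \cite{DELLM} and by Panteleev and Kalachev \cite{PK}.

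\paragraph{Linear cyclic codes}
The existence of good linear cyclic codes is an old problem. Babai, Shpilka, and \v{S}tefankovi\v{c} \cite{BSS} proved that such codes, if they exist, are not testable with $O(1)$ queries. For the much larger affine group, Bhattacharyya and Gopi \cite{BG} obtained limitations that also cover non-linear codes.

\paragraph{Non-linear cyclic codes}
Without linearity, good cyclic codes do exist. Haviv, Langberg, Schwartz, and Yaakobi \cite{HLSY} and Niu, Xing, and Yuan \cite{NXY} showed that they reach the Gilbert--Varshamov (GV) bound. Zhang, Shangguan, and Ge \cite{ZSG} gained a further factor of order $n$, both with and without a weight constraint. These works provide no tester.

This leads to the following question, which we have not seen in the literature: {\it how few queries can suffice to test a good cyclic code, and must the tester learn the shift?} We determine the number of queries up to a polynomial, and it is far too small to learn the shift.

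\section{Main results}

\subsection{Hopping cyclic codes}

A cyclic $(n,M,d)_q$-code is an {\it $(n,M,d)_q$-HCC} if each of its codewords has $n$ distinct shifts \cite{NXY}. Our main result is the following.

\begin{thm}\label{thm:hcc}
There is an absolute constant $c$ with the following property. For every $q\ge2$ and $R\in(0,1)$ there is $\delta>0$ such that, for all sufficiently large $n$, some $(n,M,d)_q$-HCC with $M\ge q^{Rn}$ and $d\ge\delta n$ has a one-sided adaptive $(1/\ln\ln n)$-tester making at most $(\ln\ln n)^c$ queries.
\end{thm}

In particular, the tester is an $\ee$-tester for every fixed $\ee>0$ once $n$ is large. No arithmetic condition is imposed on $n$. The constant $\delta$ is small, and we do not claim the GV trade-off between $R$ and $\delta$.

\subsection{Optical orthogonal codes}

Following \cite{ZSG}, an {\it $(n,M,d;w)$-OOC} is an $(n,M,d)_2$-HCC whose codewords all have weight $w$. Let $h_2$ be the binary entropy function.

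\begin{thm}\label{thm:ooc}
There is an absolute constant $c$ with the following property. For every $p\in(0,1)$ and $R\in(0,h_2(p))$ there is $\delta>0$ such that, for all sufficiently large $n$ with $pn\in\ZZ$, some $(n,M,d;pn)$-OOC with $M\ge2^{Rn}$ and $d\ge\delta n$ has a one-sided adaptive $(1/\ln\ln n)$-tester making at most $(\ln\ln n)^c$ queries.
\end{thm}

\subsection{A lower bound}

In both theorems the number of queries is optimal up to the value of $c$.

\begin{thm}\label{thm:lower}
For every $q\ge2$ and $R,\delta\in(0,1)$ there is $c'>0$ such that the following holds for all sufficiently large $n$. Every $(\delta/3)$-tester for a cyclic $(n,M,d)_q$-code with $M\ge q^{Rn}$ and $d\ge\delta n$ makes at least $c'\ln\ln n$ queries.
\end{thm}

\subsection{Sketch of the proofs and comparison with related works}

The construction has four steps.

\begin{enumerate}
\item[Step 1.] Build the square complex code of \cite{DELLM} over $\ZZ_N$. Show that local decodings can be glued together if they rarely disagree along {\it each} generator.
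\item[Step 2.] Design a short certificate for this condition that covers all generators at once.
\item[Step 3.] Append the certificates. The result is a good code on $N$ blocks whose test does not need the absolute position of any block.
\item[Step 4.] Write the blocks around a cycle of length $n$, with control bits that separate different shifts and let the tester move between blocks.
\end{enumerate}

Step 1 adapts the local correction argument of \cite{DELLM}. Abelian symmetry in such complexes was also used by Dinur, Lin, and Vidick \cite{DLV}, at the price of polylogarithmic losses. Here a loss arises because an expander on $\ZZ_N$ needs $\Omega(\log N)$ generators. A random local check seldom involves a given generator, so Step 1 alone gives only a polylogarithmic number of queries.

Step 2 removes this loss and is the new ingredient. We split the name of a generator into two additive shares. Translation by the generator is then written as a short product of moves, each depending on only one share, and consecutive moves are tied together by tensor codes. The factorization uses the polynomial self-reduction of Beaver and Feigenbaum \cite{BF}, in the style of the register programs of Ben-Or and Cleve \cite{BC} and Cook and Mertz \cite{CM}. Appending a proof of negligible length to a codeword is an idea from \cite{BGHSV}. Step 4 uses prefix synchronization \cite{Gilbert} and proofs of proximity.

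The lower bound uses the fact that revealing random coordinates reduces correlations (see Montanari \cite{Mon}). Random revealing and hybrid words were applied to dense testers by Dinur and Kaufman \cite{DK}, and simultaneous approximation was applied to cyclic codes in \cite{BSS}. Table~\ref{table} summarizes the bounds.

\begin{table}[h]
\renewcommand{\arraystretch}{1.6}
\caption{Least number of queries for a good family, at small fixed $\ee$}\label{table}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & Lower bound & Upper bound\\\hline
Generic codes & $\Omega(1)$ & $O(1)$ \cite{DELLM,PK}\\\hline
Cyclic codes, HCCs & $\Omega(\log\log n)$ (Theorem \ref{thm:lower}) & $(\log\log n)^{O(1)}$ (Theorem \ref{thm:hcc})\\\hline
OOCs & $\Omega(\log\log n)$ (Theorem \ref{thm:lower}) & $(\log\log n)^{O(1)}$ (Theorem \ref{thm:ooc})\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:appl} gives an application. Section~\ref{sec:pre} collects the tools and carries out Step 1. Steps 2 and 3 occupy Section~\ref{sec:qc}, and Step 4 occupies Section~\ref{sec:main}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and Section~\ref{sec:con} lists open questions.

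\section{An application of the main results}\label{sec:appl}

Choosing one word from each shift orbit of an $(n,M,d)_q$-HCC gives a set of $M/n$ {\it frequency hopping sequences} (FHSs) whose non-trivial Hamming correlations are at most $n-d$ (see \cite{NXY,ZSG}). For such sets, recognizing a valid signal can be much cheaper than finding its delay.

\begin{prop}
For $q,R,\delta,c,n$ as in Theorem~\ref{thm:hcc}, there is a set of at least $q^{Rn}/n$ FHSs of length $n$, with non-trivial correlations at most $(1-\delta)n$, such that:
\begin{itemize}
\item[{\rm(i)}] by adaptively reading $(\ln\ln n)^c$ symbols, one can accept every shifted member, and reject with probability at least $2/3$ every sequence that is $(1/\ln\ln n)$-far from all shifted members;
\item[{\rm(ii)}] finding the shift of a known member with probability $2/3$ requires at least $\log_q(2n/3)$ queries.
\end{itemize}
\end{prop}

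\begin{proof}
Part (i) restates Theorem~\ref{thm:hcc}. For (ii), an $r$-query algorithm with fixed coins has at most $q^r$ possible outputs. It therefore finds a uniformly random shift with probability at most $q^r/n$.
\end{proof}

\section{Collection of some useful lemmas}\label{sec:pre}

\subsection{Small-bias sequences}

Let $G$ be an abelian group of order $N$, and let $|I|=\Delta$. A sequence $(a_i)_{i\in I}$ in $G$ is {\it $\lambda$-biased} if $|\sum_i\chi(a_i)|\le\lambda\Delta$ for every non-trivial character $\chi$. By Hoeffding's inequality and a union bound (see also \cite{AR}), such a sequence exists whenever
\begin{equation}\label{eq:bias}
\Delta>4\lambda^{-2}\ln(4N).
\end{equation}
For real functions $\phi,\psi$ on $G$, Fourier expansion then gives
\begin{equation}\label{eq:mix}
\sum_{g,i}\phi(g)\psi(g+a_i)\le\Delta\Big(\frac1N\sum_g\phi(g)\sum_g\psi(g)+\lambda\|\phi\|_2\|\psi\|_2\Big).
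\end{equation}

\subsection{Proofs of proximity}

\begin{lem}[{\cite{Dinur}; see also \cite{BGHSV}}]\label{lem:pcpp}
For every satisfiable Boolean circuit of size $s$ with $t\le s$ inputs, there is a verifier that makes $O(1)$ queries to an input $u\in\{0,1\}^t$ and to a binary proof of length $s^{O(1)}$, with the following properties. If $u$ satisfies the circuit, then some proof is always accepted. If $u$ is $\ee$-far from the satisfying inputs, then every proof is rejected with probability $\Omega(\ee)$. All implied constants are absolute.
\end{lem}

\subsection{Expanding matrices and tensor codes}

Throughout, $\Sigma$ denotes a finite vector space over $\FF_2$. A binary matrix $H$ with $t$ columns acts on $\Sigma^t$, and $\ker H$ is its kernel there. Weights count non-zero symbols of $\Sigma$.

For $K\ge2$, call $H$ {\it $K$-expanding} if its rows and columns have weight at most $K$ and, for every $\Sigma$ and $y\in\Sigma^t$,
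\[
wt(y)\le t/K\quad\Longrightarrow\quad wt(y)\le K\,wt(Hy).
\]
In particular, $\ker H$ then has minimum distance greater than $t/K$. Call $H$ {\it $K$-sound} if in addition $d(y,\ker H)\le K\,wt(Hy)$ for all $\Sigma$ and $y$. Both properties persist when $K$ is increased.

The next lemma is a form of the robustness theorem of Dinur, Sudan, and Wigderson \cite{DSW}; see also \cite{KP}. We include a proof because we need the dependence on $K$.

\begin{lem}\label{lem:tensor}
Let $H,H'$ be $K$-expanding, with $t$ and $t'$ columns. Let $X,Y\in\Sigma^{t\times t'}$ differ in an $\ee$ fraction of their entries. Suppose that the columns of $X$ lie in $\ker H$ and the rows of $Y$ lie in $\ker H'$. Then some matrix $O$, with columns in $\ker H$ and rows in $\ker H'$, satisfies
\[
\Pr_j[O(\cdot,j)\ne X(\cdot,j)]+\Pr_i[O(i,\cdot)\ne Y(i,\cdot)]\le4K^4\ee.
\]
\end{lem}

\begin{proof}
If $\ee>1/(2K^4)$, take $O=0$. Otherwise consider $(X-Y)H'^{\top}=XH'^{\top}$. It has at most $K\ee tt'$ non-zero entries and its columns lie in $\ker H$. So the set $J$ of its non-zero columns has size at most $K^2\ee t'$.

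Let $\mathcal V$ consist of all $y\in\Sigma^{t'}$ of weight at most $t'/K$ for which $H'y$ is supported on $J$. By expansion, each member has weight at most $s:=K^3\ee t'\le t'/(2K)$. Hence $\mathcal V$ is closed under addition. A random member is non-zero with probability at least $1/2$ at each coordinate in the union of the supports, so this union has size at most $2s$.

All but at most $K\ee t$ rows of $X-Y$ have weight at most $t'/K$, and these rows lie in $\mathcal V$. Thus $X=Y$ on a rectangle $A\times B$ that omits at most $K\ee t\le t/K$ rows and at most $2s\le t'/K$ columns.

A word of $\ker H'$ is determined by its restriction to $B$. Hence there is a binary matrix $P$, with rows in $\ker H'$, such that $y=y|_BP$ for all $y\in\ker H'$. Put $O=X(\cdot,B)P$. Its rows and columns lie in the required codes, and its rows in $A$ equal those of $Y$. Its columns in $B$ agree with those of $X$ on $A$, and therefore everywhere. Finally, $K\ee+2K^3\ee\le4K^4\ee$.
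\end{proof}

\subsection{Codes on abelian square complexes}

Let $G,N,I,\Delta,(a_i),\lambda$ be as above, and let $H$ have its columns indexed by $I$. A {\it vertex} is a triple $v=(\alpha,\beta,g)\in\{0,1\}^2\times G$. The {\it view} of a function $f:G\times I\times I\to\Sigma$ at $v$ is the matrix
\[
f_v(i,j)=f(g-\alpha a_i-\beta a_j,\,i,\,j).
\]
The views at $(0,\beta,g)$ and $(1,\beta,g+a_i)$ share row $i$. The views at $(\alpha,0,g)$ and $(\alpha,1,g+a_j)$ share column $j$. We regard each shared row or column as an {\it edge} between the two vertices. Fixing $(\beta,i)$ or $(\alpha,j)$ gives a {\it class} of edges. There are $4\Delta$ classes, each a matching of size $N$. A coordinate $(g,i,j)$ is a {\it square}, with four corners $(\alpha,\beta,g+\alpha a_i+\beta a_j)$ and four edges.

Let $\cQ(H)$ be the set of all $f$ such that every row and column of every view lies in $\ker H$. If $H$ has at most $\eta\Delta$ rows, then $\cQ(H)$ is defined by at most $4\eta N\Delta^2$ checks.

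\begin{lem}\label{lem:dist}
If $\ker H$ has relative distance at least $\delta\ge2\lambda$, then $\cQ(H)$ has relative distance at least $\delta^3/2$.
\end{lem}

\begin{proof}
Let $0\ne f\in\cQ(H)$. The slice $f(\cdot,i,\cdot)$ is non-zero for at least $\delta\Delta$ values of $i$. Fix such an $i$, and let $S_\beta$ be the set of $g$ for which row $i$ of $f_{(0,\beta,g)}$ is non-zero. Put $s=\sqrt{|S_0||S_1|}$. The weight of the slice is at least $\delta\Delta s$, and by \eqref{eq:mix} it is at most $\Delta(s^2/N+\lambda s)$. Hence $s\ge\delta N/2$, and the lemma follows.
\end{proof}

An {\it opinion} at $v$ is a matrix $O_v\in\Sigma^{I\times I}$ whose rows and columns lie in $\ker H$. Given an opinion at every vertex, an edge is {\it disputed} if its two ends differ on the corresponding row or column.

\begin{lem}\label{lem:glue}
Let $H$ be $K$-expanding, $\lambda\le1/(16K^4)$ and $\ee\le1/(200K^5)$. Suppose that under the opinions $(O_v)$ every class contains at most $\ee N$ disputed edges. Then some $f\in\cQ(H)$ satisfies $f_v=O_v$ for all but at most $64K\ee N$ vertices.
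\end{lem}

\begin{proof}
Put $\mu=1/(16K)$. Choose opinions $(O'_v)$ that minimize $|D|+\mu\Delta|U|$, where $D$ is their set of disputed edges and $U=\{v:O'_v\ne O_v\}$. Comparison with $(O_v)$ gives $|D|\le4\ee N\Delta$ and $|U|\le64K\ee N$. Since a class is a matching, it contains at most $65K\ee N$ edges of $D$. If $D=\emptyset$, then the four corners of each square agree on its value, which defines the required $f$. So suppose that $D\ne\emptyset$.

Let $\deg v$ count the edges of $D$ at $v$, and put $S=\sum_v(\deg v)^2$. For a fixed $v$, assemble the columns proposed by its neighbors into a matrix $X$, and the rows proposed by its neighbors into a matrix $Y$. If $X(i,j)\ne Y(i,j)$, then the corresponding square has a disputed edge that avoids $v$. So $X$ and $Y$ differ in at most $\sum_{v'\sim v}\deg v'$ entries, where neighbors are counted with multiplicity. Replacing $O'_v$ by the matrix from Lemma~\ref{lem:tensor} increases $|U|$ by at most one. By minimality,
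\[
\deg v\le\mu\Delta+\frac{4K^4}{\Delta}\sum_{v'\sim v}\deg v'.
\]
Multiply by $\deg v$, sum over $v$, and apply \eqref{eq:mix} to the four bipartite graphs between vertex types. The degrees sum to $|D|$ over the vertices with $\alpha=\beta$, and also over those with $\alpha\ne\beta$. We obtain $S\le2\mu\Delta|D|+8K^4(|D|^2/N+\lambda S)$, and so
\begin{equation}\label{eq:S}
S\le(4\mu+64K^4\ee)\Delta|D|.
\end{equation}

The two ends of an edge $e\in D$ disagree on more than $\Delta/K$ squares, and each of these squares has a second disputed edge. Count the pairs consisting of $e$ and such a square. At most $S$ pairs have a second disputed edge adjacent to $e$. Opposite edges lie in two paired classes and their positions differ by a generator. By \eqref{eq:mix} and the bound on each class, at most $(65K\ee+\lambda)\Delta|D|$ pairs have a disputed edge opposite to $e$. With \eqref{eq:S}, this gives
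\[
1/K\le4\mu+64K^4\ee+65K\ee+\lambda<1/K,
\]
a contradiction.
\end{proof}

A first consequence supplies our inner codes.

\begin{lem}\label{lem:inner}
For $\eta\in(0,1/2)$ and $\Lambda\ge2$ there is an integer $b\le(\Lambda/\eta)^{O(1)}$ with the following property. For every abelian group $G$ with $\ln|G|\le\Lambda$, there is a $(\Lambda/\eta)^{O(1)}$-sound matrix with column set $G\times[b]$ and at most $\eta b|G|$ rows, whose kernel is invariant under translation by $G$ and has relative distance at least $\eta^{O(1)}$. The implied constants are absolute.
\end{lem}

\begin{proof}
Let $t=\lceil32/\eta\rceil$, $K=200t^2$ and $\lambda=1/(16K^4)$. Let $\Delta$ be the least multiple of $t$ exceeding $4\lambda^{-2}(\Lambda+2)$. By \eqref{eq:bias}, $G$ has a $\lambda$-biased sequence of length $\Delta$.

We use the standard random expander code (cf.\ \cite{SS}). Take eight independent random partitions of $[\Delta]$ into $t$-sets, and let the parts be the $8\Delta/t\le\eta\Delta/4$ rows of $H$. For a set of size $s\le\Delta/K$, expose its $8s$ incidences one at a time. Each falls into an already visited part with probability at most $2st/\Delta$. The probability that this happens at least $3s$ times for some set of size $s$ is at most
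\[
(e\Delta/s)^s\,2^{8s}(2st/\Delta)^{3s}<3^{-s}.
\]
So we may assume that every non-empty set of size $s\le\Delta/K$ meets more than $5s$ parts, and hence meets more than $2s$ parts exactly once. Then $H$ is $K$-expanding.

Take $b=\Delta^2$ and the check matrix of $\cQ(H)$. Its row and column weights are at most $4K$, and Lemma~\ref{lem:dist} gives relative distance at least $1/(2K^3)$. Suppose that $f$ violates $V$ checks. All but at most $2V$ of its views are valid opinions; replace the others by zero. Each class then has at most $2V$ disputed edges. If $2V\le|G|/(200K^5)$, Lemma~\ref{lem:glue} gives $d(f,\cQ(H))\le(2+128K)V\Delta^2$. Otherwise $d(f,\cQ(H))\le|G|\Delta^2\le400K^5\Delta^2V$. Together with the distance bound, this shows that the matrix is $400K^5\Delta^2$-sound.
\end{proof}

\section{A testable quasi-cyclic code}\label{sec:qc}

Fix $\eta\in(0,1/6)$, let $n$ be sufficiently large, and put
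\[
m=\lceil\ln\ln n\rceil^2.
\]
Thus $2^m$ exceeds every fixed power of $\ln n$. We write $A\lesssim B$ if $A\le m^{O(1)}B$ with an absolute exponent. For binary words indexed by $\ZZ_N\times[\ell]$, the first index is the {\it block}. A list of parity checks is {\it invariant} if it is permuted by the translations of $\ZZ_N$. The aim of this section is the following result.

\begin{prop}\label{prop:qc}
There are $\delta_1=\delta_1(\eta)>0$ and an integer $\ell\in[2^m,e^{m^2}]$ with the following property. For every $N\le n$ coprime to $m!$, there is a code $\cB\subseteq\FF_2^{\ZZ_N\times[\ell]}$ of rate at least $1-6\eta$ and relative distance at least $\delta_1$. Moreover, $\cB$ satisfies an invariant list of parity checks of weight $m^{O(1)}$, and every word that is $(1/m)$-far from $\cB$ violates at least an $m^{-O(1)}$ fraction of them.
\end{prop}

\subsection{The ingredients}

Let $\Gamma=\FF_2^m$, let $Z=(\ZZ_{2m^2})^m$, and let $Z_0=[2m^2-m]^m\subseteq Z$. Note that $|Z_0|\ge|Z|/2$. We apply Lemma~\ref{lem:inner} three times with $\Lambda=m^2$, obtaining matrices $H_0,H_1,H_2$ with binary kernels $C_0,C_1,C_2$.

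\begin{itemize}
\item $H_0$ comes from $\eta$ and the group $\Gamma$. Its column set is $I=\Gamma\times[b]$, and we put $\Delta=|I|$. For $i\in I$, write $\bar i$ for its $\Gamma$-component and $i+\sigma$ for its translate by $\sigma\in\Gamma$. The code $C_0$ is invariant under these translations.
\item $H_1$ comes from $\eta_1=m^{-3}$ and the smallest cyclic group for which the length $\Delta_1$ satisfies $(1-\eta_1)\Delta_1\ge\Delta$. Then $\Delta_1\le(1+3\eta_1)\Delta$ and $\dim C_1\ge\Delta$. We identify $I$ with a subset of an information set of $C_1$, and fix a linear map $E:\FF_2^I\to C_1$ with $(Eu)|_I=u$.
\item $H_2$ comes from $\eta$ and a group of order $|\Gamma||Z_0|$. We identify its column set with $W=I\times Z_0$.
\end{itemize}

All three matrices are $K$-sound for some $K=m^{O(1)}$. The codes $C_0$ and $C_2$ have relative distance at least a constant $\delta_0=\delta_0(\eta)>0$. By \eqref{eq:bias}, there is a $1/(16K^4)$-biased sequence $(a(\tau))_{\tau\in\Gamma}$ in $\ZZ_N$. Put $a_i=a(\bar i)$ for $i\in I$; this sequence has the same bias.

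\subsection{Factoring a translation into moves}

Let $\Omega=\ZZ_N\times Z\times I\times I$. We view $(g,z,x,y)\in\Omega$ as the entry in row $x$ and column $y$ of a matrix named $(g,z)$. Its {\it type} is $\tau=\bar x+\bar y\in\Gamma$. Every row and every column contains each type equally often.

A {\it column move} is a permutation of $\Omega$ of the form
\[
(g,z,x,y)\mapsto(g+\phi_y(z),\,\psi_y(z),\,x,\,y).
\]
It carries columns to columns and preserves the order of their entries. A {\it row move} is defined in the same way, with $\phi_x,\psi_x$ in place of $\phi_y,\psi_y$. Moves preserve types and commute with translations of $g$.

\begin{lem}\label{lem:moves}
There is a sequence of $T=9(m+1)$ moves whose product fixes $z,x,y$ and, whenever $z\in Z_0$, sends $g$ to $g+a(\tau)$. The pattern of row and column moves does not depend on $N$.
\end{lem}

\begin{proof}
Regard $\tau$ also as an integer vector in $\{0,1\}^m$. For $\kappa\in\{0,1\}$ and $\sigma\in\Gamma$, let $r_\kappa(\sigma)$ be the permutation of $Z$ that replaces $z_l$ by $\kappa-z_l$ whenever $\sigma_l=1$. Then
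\[
r_\kappa(\tau)=r_\kappa(\bar x)\,r_\kappa(\bar y)\qquad\text{and}\qquad r_1(\tau)r_0(\tau)z=z+\tau.
\]
So the map $z\mapsto z+\tau$ is a product of four moves, and so is its inverse.

Write $a$ as a multilinear polynomial over $\ZZ_N$, with homogeneous parts $P_0,\ldots,P_m$. For $z\in\ZZ^m$, the $j$-th finite difference of $s\mapsto P_j(z+s\tau)$ equals $j!\,P_j(\tau)$. Since $m!$ is invertible modulo $N$,
\begin{equation}\label{eq:diff}
a(\tau)=\sum_{s=0}^mB_s(z+s\tau),\qquad\text{where }B_s=\sum_{j=s}^m\frac{(-1)^{j-s}}{j!}\binom js P_j.
\end{equation}
View $B_s$ as a function on $Z$ by using representatives in $[2m^2]$. For $z\in Z_0$ and $s\le m$, no coordinate of $z+s\tau$ wraps around, so \eqref{eq:diff} remains valid.

For $s=0,\ldots,m$ in turn, add $B_s(z)$ to $g$ (one column move) and then add $\tau$ to $z$ (four moves). Finally, subtract $\tau$ from $z$ a total of $m+1$ times.
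\end{proof}

\subsection{The certificate}

Consider an array $F:\ZZ_N\times I\times W\to\FF_2$. For each $(g,w)$ it has a {\it source line} $(F(g,i,w))_{i\in I}$ and a {\it target line} $(F(g-a_i,i,w))_{i\in I}$. Let $F^-$ be obtained by replacing every source line by a nearest word of $C_0$, with ties broken by a fixed rule. Define $F^+$ in the same way from the target lines, and put
\[
\operatorname{disc}(F)=\max_{i\in I}\ \Pr_{g,w}\big[F^-(g,i,w)\ne F^+(g,i,w)\big].
\]
Testing the lines directly controls the average over $i$. The next lemma controls the maximum.

\begin{lem}\label{lem:cert}
There is an integer $\ell_1=O(m^{-2})\Delta|W|$, independent of $N$, and an invariant list of at most $m^{O(1)}N\Delta|W|$ parity checks of weight at most $K$ on pairs $(F,\Pi)$ with $\Pi\in\FF_2^{\ZZ_N\times[\ell_1]}$, such that:
\begin{itemize}
\item[{\rm(i)}] if all source and target lines of $F$ lie in $C_0$, then some $\Pi$ satisfies all the checks;
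\item[{\rm(ii)}] if $(F,\Pi)$ violates $\ee N\Delta|W|$ checks, then $\operatorname{disc}(F)\lesssim\ee$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\theta_1,\ldots,\theta_T$ be the moves of Lemma~\ref{lem:moves}, and let $\Theta_s=\theta_s\circ\cdots\circ\theta_1$, with $\Theta_0$ the identity. Define
\[
\Phi_0(g,z,x,y)=\begin{cases}F(g,\,x+\bar y,\,(y,z))&\text{if }z\in Z_0,\\0&\text{otherwise,}\end{cases}
\qquad\Phi_s=\Phi_0\circ\Theta_s^{-1}.
\]
The index $i=x+\bar y$ satisfies $a_i=a(\tau)$. Hence, for $z\in Z_0$, the columns of $\Phi_0$ are $\Gamma$-translates of the source lines, and the columns of $\Phi_T$ are $\Gamma$-translates of the target lines. For $z\notin Z_0$, both are zero.

The certificate $\Pi$ extends each $I\times I$ matrix $\Phi_s(g,z,\cdot,\cdot)$, for $0\le s\le T$, to a $\Delta_1\times\Delta_1$ matrix $M_{s,g,z}$. Some of the new entries are shared. If $\theta_s$ is a column move, then each column of $\Phi_s$ is a column of $\Phi_{s-1}$, and we extend both by the same variables. If $\theta_s$ is a row move, we do the same for rows. A variable is placed in the block $g$ of its first occurrence. Each block receives the same number of variables, which is at most
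\[
(T+1)|Z|(\Delta_1^2-\Delta^2)=O(m^{-2})\Delta|W|.
\]
The checks are as follows:
\begin{itemize}
\item those of $H_1$, on every row and column of every $M_{s,g,z}$;
\item those of $H_0$, on the restriction to $I$ of each of the $\Delta_1$ columns of $M_{0,g,z}$ and of $M_{T,g,z}$.
\end{itemize}
This list has the stated size. It is invariant because moves commute with translations.

For (i), take $M_{s,g,z}=E\,\Phi_s(g,z,\cdot,\cdot)\,E^{\top}$. Each original row or column is extended by applying $E$ to it, so the shared variables receive consistent values. All rows and columns lie in $C_1$. For $s\in\{0,T\}$, the restricted columns are linear combinations of translates of words of $C_0$, and so lie in $C_0$.

For (ii), define for $D:\Omega\to\FF_2$
\[
\|D\|=\max_{\tau\in\Gamma}\ \Pr_{\omega\in\Omega}\big[D(\omega)\ne0\mid\omega\text{ has type }\tau\big].
\]
This quantity is subadditive and is unchanged by moves. If $D$ is supported on an $\ee_1$ fraction of all rows together with an $\ee_2$ fraction of all columns, then
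\begin{equation}\label{eq:lines}
\|D\|\le\ee_1+\ee_2,
\end{equation}
because types are equidistributed in every row and column.

Decode every column of every $M_{s,g,z}$ to a nearest word of $C_1$ by a fixed rule, and restrict the result to $I\times I$. This gives a function $X_s$ on $\Omega$. Define $Y_s$ in the same way from the rows. By the soundness of $H_1$, the two decodings of $M_{s,g,z}$ differ in a fraction $\lesssim\ee$ of the entries, on average over $(g,z)$. By Lemma~\ref{lem:tensor}, they coincide outside a set of rows and columns of average density $\lesssim\ee$. So \eqref{eq:lines} gives
\[
\|X_s-Y_s\|\lesssim\ee\qquad(0\le s\le T).
\]

Let $X^-$ and $X^+$ be obtained by decoding the columns of $\Phi_0$ and $\Phi_T$ to nearest words of $C_0$. Since $C_0$ is $\Gamma$-invariant, we may use the translates of the words chosen in $F^-$ and $F^+$. Apply the preceding argument to the $\Delta\times\Delta_1$ submatrices of $M_{0,g,z}$ and $M_{T,g,z}$ with rows in $I$, using $H_0$ on columns and $H_1$ on rows. It yields
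\[
\|X^--Y_0\|\lesssim\ee\qquad\text{and}\qquad\|X^+-Y_T\|\lesssim\ee.
\]

Because of the shared variables, for each $s\ge1$ we have
\[
X_s\circ\Theta_s=X_{s-1}\circ\Theta_{s-1}\qquad\text{or}\qquad Y_s\circ\Theta_s=Y_{s-1}\circ\Theta_{s-1}.
\]
Adding the $T+3$ estimates therefore gives $\|X^+\circ\Theta_T-X^-\|\lesssim\ee$. For $z\in Z_0$, the value of this difference at $(g,z,x,y)$ is $(F^+-F^-)(g,x+\bar y,(y,z))$.

Now fix $i\in I$. Among the points of type $\bar i$, those with $x+\bar y=i$ and $z\in Z_0$ have density at least $1/(2b)$. They correspond bijectively to the pairs $(g,w)$. Hence $\operatorname{disc}(F)\le2b\,\|X^+\circ\Theta_T-X^-\|\lesssim\ee$.
\end{proof}

\subsection{The code}

\begin{proof}[Proof of Proposition~\ref{prop:qc}]
Let $\cQ=\cQ(H_0)$, with $G=\ZZ_N$ and alphabet $\Sigma=C_2$. We write its words as binary functions $f(g,i,j,w)$, where $w\in W$. As a binary code, $\cQ$ has rate at least $(1-4\eta)(1-\eta)$. By Lemma~\ref{lem:dist}, its relative distance is at least $\delta_0^4/2$.

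For any binary $f$, and for $\beta\in\{0,1\}$ and $j\in I$, let
\[
F_{\beta,j}(g,i,w)=f(g-\beta a_j,i,j,w).
\]
The source and target lines of this array at $(g,w)$ are $f_{(0,\beta,g)}(\cdot,j,w)$ and $f_{(1,\beta,g)}(\cdot,j,w)$. Exchanging the roles of rows and columns gives $2\Delta$ further arrays.

Form $\cB$ by appending to each $f\in\cQ$ the certificates of Lemma~\ref{lem:cert}(i) for all $4\Delta$ arrays. The block length is $\ell=(1+O(m^{-2}))\Delta^2|W|$. This gives the claims on $\ell$, the rate and the distance. The list consists of the following checks:
\begin{itemize}
\item[(a)] those of $H_2$, on every $f(g,i,j,\cdot)$;
\item[(b)] those of $H_0$, on every row and column of every $f_v(\cdot,\cdot,w)$;
\item[(c)] those of Lemma~\ref{lem:cert}, for each of the $4\Delta$ arrays.
\end{itemize}
It is invariant and has size $\lesssim N\Delta^2|W|$. Suppose that a word with main part $f$ violates an $\ee$ fraction of it. The certificates occupy only an $O(m^{-2})$ fraction of the word. So it suffices to show that $f$ has relative distance $\lesssim\ee$ from $\cQ$.

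Decode each $f(g,i,j,\cdot)$ to $C_2$, obtaining a function $f'$ with values in $\Sigma$. By (a), this changes a fraction $\lesssim\ee$ of the bits. Hence $f'$ violates $\lesssim\ee N\Delta^2|W|$ checks of type (b). A check that is violated over $\Sigma$ has a non-zero value in $C_2$, and so accounts for at least $\delta_0|W|$ binary violations. Thus $f'$ violates $\lesssim\ee N\Delta^2$ checks over $\Sigma$. The soundness of $H_0$ and Lemma~\ref{lem:tensor} now give opinions $O_v$ over $\Sigma$ such that
\begin{equation}\label{eq:op}
\Pr_{v,i,j,w}[O_v(i,j,w)\ne f_v(i,j,w)]\lesssim\ee.
\end{equation}

By Markov's inequality, for all but a fraction $\lesssim\ee$ of the triples $(v,j,w)$, the column $O_v(\cdot,j,w)$ is the unique word of $C_0$ nearest to $f_v(\cdot,j,w)$. Consequently, for {\it every} $\beta$ and $i$,
\[
\Pr_{g,j,w}\big[O_{(0,\beta,g)}(i,j,w)\ne O_{(1,\beta,g+a_i)}(i,j,w)\big]\lesssim\ee+\E_j\operatorname{disc}(F_{\beta,j})\lesssim\ee,
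\]
where the last step is Lemma~\ref{lem:cert}(ii). The two ends of a disputed edge differ on at least a $\delta_0^2$ fraction of the pairs $(j,w)$. So the class $(\beta,i)$ contains $\lesssim\ee N$ disputed edges. By symmetry, the same holds for every class.

If this bound exceeds $N/(200K^5)$, then $1\lesssim\ee$ and there is nothing to prove. Otherwise Lemma~\ref{lem:glue} gives $f^*\in\cQ$ with $f^*_v=O_v$ for all but $\lesssim\ee N$ vertices. By \eqref{eq:op}, $f$ and $f^*$ have relative distance $\lesssim\ee$.
\end{proof}

\section{Proofs of Theorems \ref{thm:hcc} and \ref{thm:ooc}}\label{sec:main}

Both theorems follow from one construction. We keep $\eta,m,\ell$ from Section~\ref{sec:qc}.

Fix $h\ge2$ and put $k=h^2+h+1$. A {\it cell} is a word
\[
1^h\,0\,u_1\,0\,u_2\,0\cdots u_h\,0\in[q]^k,\qquad u_1,\ldots,u_h\in[q]^{h-1}.
\]
In a concatenation of cells and zeros, the string $1^h$ occurs only at the beginnings of the cells. Fix $t\ge1$ and an injection from $\{0,1\}^3\times\{0,1\}^t$ into the set of cells. The cells in its image are {\it legal}. Each carries three {\it control bits} and $t$ {\it payload bits}.

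Our words will consist of $N$ blocks of $L$ cells each, followed by a tail of zeros. Let $\mathcal P$ be the set of the first $\lceil\ln n\rceil^2$ primes, and write residues modulo these primes with $s=O(\ln\ln n)$ bits. The {\it header} of block $g\in[N]$ has three parts:
\begin{itemize}
\item the list $(g\bmod P)_{P\in\mathcal P}$;
\item the $m$-bit number $\nu=\lfloor2^mg/N\rfloor$;
\item a proof, as in Lemma~\ref{lem:pcpp}, that the list comes from an integer in $J_\nu=\{g'\in[N]:\lfloor2^mg'/N\rfloor=\nu\}$.
\end{itemize}
By Chinese remaindering, the last statement has a circuit of size $(\ln n)^{O(1)}$. So we may pad all headers to a length $\ell_0=(\ln n)^{O(1)}$ that depends only on $n$. Let $L=\lceil(\ell+\ell_0)/t\rceil$, and let $N$ be the largest integer with $N\equiv1\pmod{m!}$ and $NLk\le n$. The tail then has length at most $m!\,Lk=n^{o(1)}$.

We also need a {\it ruler} $\rho\in\{0,1\}^L$. It should be at distance at least $L/4$ from each of its non-trivial shifts, and its $L$ cyclic windows of length $L_0=3\lceil\log_2L\rceil$ should be distinct. By \cite[Lemma V.1]{ZSG}, a random word fails the first condition with probability at most $Le^{-L/32}$. It fails the second with probability at most $L^22^{-L_0}$. Hence a ruler exists.

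Let $(P_j,\xi_j)_{j\in[L]}$ run periodically through $\mathcal P\times\FF_2^s$; the period is $(\ln n)^{O(1)}=o(L/m)$. Fix an integer $0\le w_1<NL$. Given a word of $\cB$, we fill the payload of block $g$ with its header and the $g$-th block of that word, padded with zeros. Cell $j$ of block $g$ receives the following control bits:
\begin{itemize}
\item the {\it ruler bit} $\rho_j$;
\item the {\it address bit}, which is the inner product over $\FF_2$ of $\xi_j$ with the binary expansion of $g\bmod P_j$;
\item the {\it weight bit}, which is $1$ exactly when $jN+g<w_1$.
\end{itemize}
Let $C$ consist of all cyclic shifts of the resulting words of length $n$.

\begin{lem}\label{lem:layout}
Fix $q,\eta,h,t$. For sufficiently large $n$:
\begin{itemize}
\item[{\rm(i)}] $C$ is an HCC with $\log_2|C|\ge(1-6\eta-o(1))tn/k$ and relative distance at least $\min\{\delta_1,1/4\}/(2k)$;
\item[{\rm(ii)}] $C$ has a one-sided $(1/\ln\ln n)$-tester making $m^{O(1)}$ queries, with an absolute exponent.
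\end{itemize}
\end{lem}

\begin{proof}
For (i), note that $N\ell=(1-o(1))tn/k$, which gives the size. Let $\vx,\vy$ be unshifted words of the construction. If they are distinct, they differ in at least $\delta_1N\ell/t$ cells.

Now allow $\vx=\vy$, and compare $\vx$ with a non-trivial shift of $\vy$. All but $n^{o(1)}$ blocks of $\vx$ face an interval of $\vy$ contained in $[0,NLk)$. There are three cases for such a block.
\begin{itemize}
\item The interval does not start at a multiple of $k$. Then each of the $L$ cells faces a word that is not a cell.
\item It starts at a multiple of $k$ but not of $Lk$. Then the ruler bits differ in at least $L/4$ cells.
\item It is a block. Its number differs from that of our block, since the shift is non-trivial. The two numbers agree modulo at most $\log_2n$ primes, so the address bits differ in $(1/2-o(1))L$ cells.
\end{itemize}
The distance is therefore at least $(1-o(1))n/(4k)$. This proves (i).

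For (ii), the tester has four stages. It reads the payload of an illegal cell as zeros.

\smallskip\noindent{\it Stage 1.} Look for $L_0$ consecutive legal cells that start at a position in $[k]\cup(\lfloor n/2\rfloor+[k])$ and whose ruler bits form a window of $\rho$. Reject if there are none. Otherwise take the first occurrence. Its window determines the number $j$ of its first cell, and hence the position $u$ at which that cell's block should begin.

\smallskip\noindent{\it Stage 2.} Read $\nu$ from the header at $u$, and run the verifier of Lemma~\ref{lem:pcpp} for $J_\nu$ on this header $m^3$ times. Reject if it ever rejects.

\smallskip
The tester can now move between blocks without knowing the number $g\in J_\nu$ of the block at $u$. For $a\in[N]$, block $g+a\bmod N$ should begin at $u+aLk$ if $g+a<N$, and at $u+(a-N)Lk$ otherwise. The number $\nu$ decides between these cases unless $N-a\in J_\nu$. Call these exceptional offsets {\it ambiguous}; their density is at most $2^{1-m}$. Any round below that needs an ambiguous offset is skipped.

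\smallskip\noindent{\it Stage 3.} Repeat $10m$ times. Choose $a\in[N]$ and $j\in[L]$ uniformly. Read the residue modulo $P_j$ from the header at $u$, and add $a$ or $a-N$ as appropriate. This predicts the control bits of cell $j$ in the block at offset $a$, except for the weight bit when $j=\lfloor w_1/N\rfloor$. Reject if that cell is illegal or contradicts the prediction.

\smallskip\noindent{\it Stage 4.} Let $\sigma=m^{-O(1)}$ be the fraction guaranteed by Proposition~\ref{prop:qc}. Repeat $\lceil10/\sigma\rceil$ times. Choose a random check from the list, treat its block indices as offsets from the block at $u$, and reject if the payload violates it.

\smallskip
The number of queries is $m^{O(1)}$. In a codeword, at least one of the two regions searched in Stage 1 is far from the tail, and every cell found is a true cell. So $u$ is the start of a block, and Stages 2 and 3 accept. Stage 4 accepts because the list is invariant.

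Conversely, suppose that $\vx$ is accepted with probability greater than $1/3$. Stage 1 is deterministic, so $u$ and $\nu$ are fixed. By Stage 2 and Lemma~\ref{lem:pcpp}, some $g\in J_\nu$ has the residues listed in the header for all but a $1/(4m)$ fraction of the primes. Shift $\vx$ so that $u=gLk$. Every unambiguous offset $a$ now leads to the true position of block $g+a\bmod N$.

Let $\phi$ be the fraction of the $NL$ cell positions that hold an illegal word or a wrong control bit. A round of Stage 3 rejects with probability at least $\phi-1/(4m)-o(1/m)$. Hence $\phi\le1/m$.

Next consider the payload with headers and padding removed. If it were $(1/m)$-far from $\cB$, then by invariance a round of Stage 4 would reject with probability at least $\sigma-m^{O(1)}2^{1-m}\ge\sigma/2$. So it is within relative distance $1/m$ of a word of $\cB$.

Headers, padding and tail occupy an $o(1/m)$ fraction of the positions. Therefore $d(\vx,C)\le(t+2)n/m<n/\ln\ln n$, which proves (ii).
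\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hcc}]
There are $q^{h(h-1)}$ cells, so we may take $t=\lfloor h(h-1)\log_2q\rfloor-3$ and $w_1=0$. As $h\to\infty$, we have $t/k\to\log_2q$. Choose $h$ and $\eta$ so that $(1-6\eta)t/k>R\log_2q$, and apply Lemma~\ref{lem:layout}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ooc}]
For $q=2$ there are $\binom{h(h-1)}{w-h}$ cells of weight $w$. Let $t$ be the largest integer for which this number is at least $2^{t+2}$ whenever $|w-pk|\le2$. As $h\to\infty$, we have $t/k\to h_2(p)$. Choose $h$ and $\eta$ so that $(1-6\eta)t/k>R$. This determines $L$ and $N$.

Write $pn=w_0NL+w_1$ with $0\le w_1<NL$. For large $n$, both $w_0$ and $w_0+1$ lie within $2$ of $pk$. We can therefore choose the legal cells so that the weight of each is $w_0$ plus its weight bit. Exactly $w_1$ weight bits equal $1$, so every codeword has weight $pn$. Lemma~\ref{lem:layout} completes the proof.
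\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

By repetition and majority vote, we may assume that the tester errs with probability at most $\delta/40$. This multiplies the number of queries by a constant; call the new number $r$. We will splice two codewords into a word that is often far from the code but is hard to distinguish from a codeword.

Let $X$ be a uniformly random codeword. Choose $\theta$ uniformly in $[R/8,R/4]$, and let $T$ contain each coordinate independently with probability $\theta$. For $a\ne0$, put
\[
J(a)=\E_T\,\mathrm I(X_0;X_a\mid X_T),
\]
where the mutual information is computed in nats for fixed $T$. Differentiating the product measure gives
\[
\frac{d}{d\theta}\E[\mathrm I(X_0;X_T)\mid\theta]=\sum_a\E[\mathrm I(X_0;X_a\mid X_{T\setminus\{a\}})\mid\theta]\ge\sum_{a\ne0}\E[\mathrm I(X_0;X_a\mid X_T)\mid\theta].
\]
Since $0\le\mathrm I(X_0;X_T)\le\ln q$, integration yields $\sum_aJ(a)\le8\ln q/R$.

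Let $\gamma=16\ln q/(R\ln n)$ and $L_a=1+\lfloor J(a)/\gamma\rfloor$. Then $\prod_aL_a\le\exp(\sum_aJ(a)/\gamma)\le\sqrt n$. By the pigeonhole principle, there are at least $\sqrt n$ elements $t\in\ZZ_n$ such that $ta/n$ is within $1/L_a$ of an integer for every $a\ne0$. At most $s^2$ elements of $\ZZ_n$ have order at most $s$, so we may fix such a $t$ of order at least $n^{1/4}$.

Choose $\xi,\zeta\in[0,1]$ uniformly and independently, and let
\[
S=\{u\in\ZZ_n:\ tu/n\in[\xi,\xi+\zeta)\bmod1\}.
\]
The set $S$ separates two coordinates $u,v$ with probability at most $2/L_{v-u}$. Let $X'$ be a conditionally independent copy of $X$ given $(T,X_T)$. Let $Y$ agree with $X'$ on $S$ and with $X$ elsewhere.

\begin{claim}\label{cl:far}
With probability at least $\delta/8$, the word $Y$ is $(\delta/3)$-far from the code.
\end{claim}

\begin{proof}
For fixed $T$, we have $\Pr[X=X']\le q^{|T|}/M$. By Markov's inequality, $|T|>Rn/2$ with probability at most $3/8$. So $X\ne X'$ with probability at least $1/2$.

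Fix $X\ne X'$ and $\xi$. As $\zeta$ grows, $d(X,Y)$ increases from $0$ to at least $\delta n$. On an interval of length $l$ it increases by at most $(l+n^{-1/4})n$. Thus $\delta n/3\le d(X,Y)\le2\delta n/3$ with probability at least $\delta/3-n^{-1/4}\ge\delta/4$. In that case $Y$ is $(\delta/3)$-far from the code.
\end{proof}

\begin{claim}\label{cl:close}
For each set $A$ of at most $r$ coordinates, the laws of $X_A$ and $Y_A$ have total variation distance at most $((8/R)^rr^2\gamma)^{1/2}$.
\end{claim}

\begin{proof}
Fix $S$, and put $U=A\cap S$ and $V=A\setminus S$. By the chain rule,
\[
\mathrm I(X_U;X_V\mid X_T)=\sum_{u\in U,\,v\in V}\mathrm I(X_u;X_v\mid X_{T\cup A_{uv}})
\]
for certain sets $A_{uv}\subseteq A$ that do not depend on $T$. Given $\theta$, the set $T\cup A_{uv}$ is distributed as $T$ conditioned on containing $A_{uv}$, an event of probability at least $(R/8)^r$. Mutual information is non-negative and the code is cyclic, so each term has expectation at most $(8/R)^rJ(v-u)$.

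Now average over $S$ and use $J(a)/L_a\le\gamma$. This gives $\E\,\mathrm I(X_U;X_V\mid X_T)\le(8/R)^rr^2\gamma$. Given $(S,T,X_T)$, the law of $Y_A$ is the product of the laws of $X_U$ and $X_V$. The claim follows from Pinsker's and Jensen's inequalities.
\end{proof}

By Claim~\ref{cl:far}, the tester rejects $Y$ with probability at least $\delta/10$. It rejects $X$ with probability at most $\delta/40$. With its coins fixed, the tester is a decision tree with at most $q^r$ leaves, and reaching a given leaf is an event that depends on at most $r$ coordinates. Claim~\ref{cl:close} therefore gives
\[
\frac{\delta}{20}\le q^r\Big((8/R)^r\,r^2\,\frac{16\ln q}{R\ln n}\Big)^{1/2}.
\]
Hence $r=\Omega(\ln\ln n)$, which proves Theorem~\ref{thm:lower}. \hfill$\square$

\section{Conclusions}\label{sec:con}

We have shown that the least number of queries with which a good family of HCCs or OOCs can be tested is $(\log\log n)^{\Theta(1)}$. We made no attempt to optimize the exponent, and the following problems are left open.

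\begin{qu}
Do $O(\log\log n)$ queries suffice for some good family of cyclic codes?
\end{qu}

\begin{qu}
Our testers are adaptive, and they give no guarantee for words within distance $n/\ln\ln n$ of the code. How many queries does a non-adaptive tester need? How many are needed if every word must be rejected with probability proportional to its relative distance from the code?
\end{qu}

\begin{qu}
Can HCCs that approach the GV bound be tested with $o(\log n)$ queries?
\end{qu}

\end{document}
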